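\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\Prod}{\mathsf{Prod}}

\title{Small-Loss Regret Bounds from Average Sensitivity\\ under Adversarially Interleaved Random Orders}
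\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online learning with arbitrary bounded losses when the input is only partly in random order. Sakaue and Yoshida (2026) turned a $(1+\eps)$-approximate offline algorithm whose average sensitivity is governed by $\varphi(\eps)$ into a learner with expected regret $\tilde O(\varphi^\star(\OPT_T))$, where $\varphi^\star(L)=\inf_\eps\{\eps L+\varphi(\eps)\}$. They require a uniformly random order, stability with respect to $\eps$, and exact optimal values of the prefixes. We remove the last two requirements and substantially weaken the first. An adaptive adversary may merge $k$ independently shuffled sources in any way and keep up to $b$ points out of place, with full knowledge of the shuffles. The learner is told neither $k$, nor $b$, nor the source of any point. With polynomially many calls to the offline algorithm, it achieves regret
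\[
\tilde O\bigl(k\,\varphi^\star(\OPT_T)+k^{3/2}\sqrt{(k+b)\OPT_T}+k^2(k+b)\bigr)
\]
with high probability. The factor $k$ in front of $\varphi^\star$ is unavoidable in general, and the earlier transformation can have linear regret already for $k=2$. Our learner runs the offline algorithm on random unions of past time blocks. Its analysis rests on an entropy bound for random subset sums in $\Z^k$.
\end{abstract}

\section{Introduction}
Many learning problems that admit no sublinear regret in adversarial order become tractable when the same data arrive in uniformly random order. In that model, one can even obtain online learners from offline algorithms in a black-box manner. \citet{DY23} showed that it suffices to rerun a $(1+\eps)$-approximation algorithm on each prefix, provided that it has low \emph{average sensitivity}: deleting one of its $t$ input points at random should move the output law by $O(\varphi(\eps)/t)$ in total variation.

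\citet{SY26} strengthened this to a \emph{small-loss} bound by tuning $\eps$ in every round. Write $\OPT_T$ for the optimal cumulative loss, $H_T$ for the $T$-th harmonic number, and $\varphi^\star$ for the concave conjugate of $\varphi$. Their main result (Theorem~4.6) bounds the expected regret by
\begin{equation}\label{eq:sy}
H_T\,\varphi^\star\Bigl(\frac{\OPT_T}{H_T}+\lambda\Bigr)+C_{\rm pc}\bigl(\varphi^\star(\OPT_T+\lambda)-\varphi^\star(\lambda)\bigr)+O(1).
\end{equation}
Here $\lambda>0$ is a small parameter, and $C_{\rm pc}$ comes from an additional assumption on how the offline algorithm reacts to a change of $\eps$. The tuning rule uses the exact optimal value of each prefix.

Both analyses use the fact that the next point is exchangeable with every earlier one. This fails as soon as two random-order streams are merged on an uneven schedule, as happens when the data come from two populations whose proportions drift. Indeed, the restriction to random order is the first limitation listed by \citet{SY26}. We therefore ask whether average sensitivity still yields a small-loss bound when an adversary has substantial control over the order.

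\subsection{Our contribution}
We give a positive answer in the \emph{$(k,b)$-interleaved model} (Definition~\ref{def:model}). There are $k$ sources, each shuffled independently. An adversary who sees the shuffles merges them adaptively and may keep $b$ points out of place at any time. The random-order model is the case $(k,b)=(1,0)$, and $b=T$ allows every order. Theorem~\ref{thm:main} gives a single learner that, for all $k$, $b$, and $\delta$, has regret
\[
O\Bigl(k\log^2T\,\bigl(\varphi^\star(\OPT_T)+\sqrt{u\,\OPT_T}+u\bigr)\Bigr),
\qquad u=k(k+b)\log^3T+\log(1/\delta),
\]
with probability at least $1-\delta$. It needs neither parameter-change stability nor any exact optimal value. For $\varphi(\eps)\asymp\eps^{-q}$ with $q\ge1$, which up to logarithms covers all applications of \citet{SY26}, their rate $\tilde O(1+\OPT_T^{q/(q+1)})$ thus holds for every interleaving of polylogarithmically many sources. The same learner can also be made to retain \eqref{eq:sy} itself whenever the hypotheses of that bound hold.

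Two lower bounds accompany the theorem. First, the transformation of \citet{SY26} can have regret $\Omega(T)$ on a fixed interleaving of two sources, although both of their assumptions on the offline algorithm hold and $\varphi^\star(\OPT_T)=O(\sqrt T)$ (Proposition~\ref{prop:failure}). Second, every learner has regret $\Omega(k\,\varphi^\star(\OPT_T))$ on some instances with $\OPT_T=0$ (Proposition~\ref{prop:lower}).

The main difficulty is that the sources are hidden. We would like to train on past data together with the coming block of rounds, or at least on a set with the same number of points from each source, but we cannot see these numbers. Instead, we cut time into blocks and train on \emph{random unions of past blocks}. The vector of source counts of such a union is a random subset sum in $\Z^k$, so its entropy is at most $k\log(T+1)$. We deduce that, for all but $O(k\log^2T)$ blocks, the count vectors obtained by adding the coming block to a random union already occur with noticeable probability without it. A test on observed losses limits the cost of the exceptional blocks.

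\subsection{Related work}
\textbf{Small-loss regret bounds.}
Besides \citet{DY23} and \citet{SY26}, the most relevant result is that of \citet{Sak26}, who obtained bounds of order $\sqrt{\OPT_T}$ for non-smooth convex losses in adversarial order. They supersede the rates of \citet{SY26} for submodular minimization and $\ell_1$ regression, and we claim no improvement for these two problems. Our subject is the general transformation, which covers non-convex problems, including some that are unlearnable in adversarial order.

\textbf{Beyond the random-order model.}
Adversaries that delay or inject a few points have been studied for streaming and competitive analysis \citep{GM09,Lan17,GKRS20}. \citet{SHEG22} interpolate between stochastic and adversarial inputs for smooth convex losses. The model closest to ours is due to \citet{WGS23}. For binary classes of VC dimension $d$, adversarial labels, and covariates with at most $k$ distinct conditional laws, they obtain regret $\tilde O(\sqrt{kdT})$, and $\tilde O(kd)$ for mixable losses. Their dependence on $k$ is better than ours in that setting. Their learners, however, enumerate covers of the class, and their adversary does not see future samples. Adaptive sampling from $k$ distributions is also a case of smoothed online learning with an unknown base measure \citep{Bla25,BSR26}, for which \citet{VBRS26} recently gave an oracle-efficient agnostic learner. Those guarantees depend on the complexity of the class and grow polynomially with $T$. We assume only black-box access to a stable approximation algorithm, and $T$ enters our bound only through logarithms.

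\textbf{Techniques.}
Restarting an experts algorithm on adaptively chosen epochs appears in \citet{WGS23}. Our potential is a blockwise version of the be-the-leader argument \citep{KV05} with dropout perturbations \citep{EKW14}. Lemma~\ref{lem:cover} combines entropy counting with the classical extraction of a Bernoulli part \citep{Min73,McD79}. Lemma~\ref{lem:gen} adapts the forward and reverse martingale method of \citet{ACSZ23} to unequal sampling rates. To our knowledge, the use of random subset sums to match hidden source proportions is new.

\section{Preliminaries}
Let $\ell\colon\Theta\times\mathcal X\to[0,1]$ be a loss function, and let the horizon $T\ge3$ be known. Logarithms are natural. We regard the occurrences in a multiset as distinct points and use set notation for them. Write $\ell(\theta,Y)=\sum_{x\in Y}\ell(\theta,x)$ and $\OPT(Y)=\inf_\theta\ell(\theta,Y)$. For a distribution $\mu$ on $\Theta$, write $\ell(\mu,Y)=\E_{\theta\sim\mu}\ell(\theta,Y)$. If the learner plays $\theta_1,\dots,\theta_T$ against $X_T=\{x_1,\dots,x_T\}$, its realized regret is
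\[
\Reg_T=\sum_{t=1}^T\ell(\theta_t,x_t)-\OPT_T,\qquad \OPT_T=\OPT(X_T).
\]

\begin{definition}[$(k,b)$-interleaved model]\label{def:model}
Let $1\le k\le T$ and $b\ge0$ be integers. The adversary first fixes multisets $D_1,\dots,D_k$ of points of $\mathcal X$, called \emph{sources}, with sizes $1\le N_j\le T$ and $\sum_jN_j\ge T$. Independently for each $j$, the points of $D_j$ are placed in the \emph{slots} $(j,1),\dots,(j,N_j)$ in uniformly random order. Let $\pi$ denote the resulting map from slots to points.

A \emph{front} is a set of slots of the form $\{(j,i):i\le n_j\}$ with $0\le n_j\le N_j$. A set of slots is \emph{admissible} if its symmetric difference with some front has at most $b$ elements.

In round $t$, the learner announces a distribution $\mu_t$ on $\Theta$. The adversary, who knows $\pi$ and everything the learner has done so far, picks an unused slot so that the set of used slots remains admissible. Let $x_t$ be the point in this slot. The learner draws $\theta_t\sim\mu_t$ with fresh randomness, incurs $\ell(\theta_t,x_t)$, and observes $x_t$, but not its slot or source.
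\end{definition}

If each source consists of $T$ i.i.d.\ draws, the $(k,0)$-model lets the adversary choose one of $k$ unknown distributions in every round. This includes hidden Markov models with $k$ states and mixtures with arbitrarily drifting weights. The $(1,b)$-model includes an adversary who reorders a random stream using a buffer of size $b$. It also includes one who inserts $b$ outliers, fixed in advance, at arbitrary times.

\textbf{Approximation accuracy and average sensitivity.}
We identify a randomized algorithm's output with its law, and we fix an arbitrary output law on the empty input. Our only assumption is Assumption~2.4 of \citet{SY26}, with their additive error $O(|Y|/T)$ relaxed to a constant.

\begin{assumption}\label{ass:main}
There are a constant $c_0$, a function $\varphi\colon(0,1]\to[0,\infty]$, and offline algorithms $\{\cA_\eps\}_{\eps\in(0,1]}$ such that, for every $\eps$ and every multiset $Y$ with $|Y|\le T$,
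\[
\ell(\cA_\eps(Y),Y)\le(1+\eps)\OPT(Y)+c_0
\qquad\text{and}\qquad
\sum_{x\in Y}\TV\bigl(\cA_\eps(Y),\cA_\eps(Y\setminus x)\bigr)\le\frac{\varphi(\eps)}2 .
\]
The function $\varphi$ is lower semicontinuous, is finite somewhere, and tends to $\infty$ as $\eps\downarrow0$.
\end{assumption}

For $L\ge0$, let $\varphi^\star(L)=\inf_{\eps\in(0,1]}\{\eps L+\varphi(\eps)\}$. For $L>0$, the infimum is attained, and $\eps_{\min}(L)$ denotes a minimizer. Unless stated otherwise, constants in $O(\cdot)$ depend only on $c_0$, and $\tilde O$ also hides logarithmic factors.

\textbf{Aggregation of experts.}
We use the Prod algorithm \citep{CMS07} with multiple learning rates \citep{GSE14}. The idea of protecting one expert by a large initial weight is due to \citet{EKMW08} and \citet{SNL14}. Appendix~\ref{app:prod} gives the short proof.

\begin{lemma}[Aggregation]\label{lem:prod}
Consider $n$ experts with losses in $[0,1]$ over at most $T$ rounds, one of which is designated as the \emph{fallback}. There is a deterministic algorithm $\Prod$ that chooses a distribution over the experts in each round, and whose cumulative mixture loss $\hat L$ satisfies
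\[
\hat L\le L_i+O\bigl(\sqrt{L_i\log(nT)}+\log(nT)\bigr)
\]
for every expert $i$, where $L_i$ is the cumulative loss of $i$. Moreover, $\hat L\le L_i+3$ if $i$ is the fallback.
\end{lemma}

\section{Batch-to-online transformation with random unions of blocks}\label{sec:alg}
We access $\cA_\eps$ only in the following way. A \emph{thinned call} on a set $S$ of at most $T$ points draws $s$ uniformly from $[1/4,1/2]$, forms $S'$ by keeping each point of $S$ independently with probability $s$, and draws $\theta\sim\cA_\eps(S')$. It returns the decision $\theta$ and the value $\ell(\theta,S')/s\in[0,4T]$. Let $\cB_\eps(S)$ be the law of the decision and $\hat g_\eps(S)$ the expectation of the value. For a fixed decision $\theta$, the variable $\ell(\theta,S')/s$ has mean $\ell(\theta,S)$. Hence Assumption~\ref{ass:main} gives
\begin{equation}\label{eq:ghat}
\hat g_\eps(S)\le(1+\eps)\OPT(S)+4c_0 .
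\end{equation}

Algorithm~\ref{alg:block} cuts the input into consecutive blocks $B_1,B_2,\dots$. For independent fair coins $\xi_i\in\{0,1\}$, define the \emph{random union}
\[
\bS_r=\bigcup_{i\le r:\ \xi_i=1}B_i,\qquad \bS_0=\emptyset .
\]
The symbols $\E_\xi$ and $\Pr_\xi$ refer to these coins alone, with the blocks held fixed. Put
\[
\gamma_r(B)=\E_\xi\bigl[\hat g_\eps(\bS_{r-1}\cup B)-\hat g_\eps(\bS_{r-1})\bigr].
\]
One draw of the coins and two thinned calls give an unbiased estimate of $\gamma_r(B)$ in $[-4T,4T]$. For a sufficiently large absolute constant $C_1$, set
\[
G=\lceil4\log(T+1)\rceil,\qquad \rho=\frac1{2G(T+1)^2},\qquad M=\lceil C_1T^3\log^2T\rceil .
\]

\begin{algorithm}[ht]
\caption{Block learner with accuracy $\eps$ and threshold $\tau$}\label{alg:block}
Set $r\leftarrow1$ and $B_1\leftarrow\emptyset$\;
\For{$t=1,\dots,T$}{
 \If{$B_r=\emptyset$}{
  Draw a pool $\cP_r$ of $M$ independent decisions, each by a thinned call on a fresh copy of $\bS_{r-1}$\;
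  Restart $\Prod$ with the members of $\cP_r$ as experts and an arbitrary fallback\;
 }
 Announce the distribution of $\Prod$, observe $x_t$, update $\Prod$, and add $x_t$ to $B_r$\;
 Let $\hat\gamma$ be the average of $M$ fresh independent estimates of $\gamma_r(B_r)$\;
 \If{$\min_{\theta\in\cP_r}\ell(\theta,B_r)>\hat\gamma+\tau$}{
  \emph{Close} the block: set $r\leftarrow r+1$ and $B_r\leftarrow\emptyset$\;
 }
}
\end{algorithm}

\textbf{The master learner.}
We run one copy of Algorithm~\ref{alg:block} for each pair
\begin{equation}\label{eq:grid}
(\eps,\tau)=\bigl(\eps_{\min}(2^i),2^j\bigr),\qquad 0\le i,j\le\lceil\log_2(T+1)\rceil,
\end{equation}
and combine their distributions by $\Prod$. Optionally, any other online learner may be added to this top-level $\Prod$ as its fallback. The copies make $\tilde O(T^4)$ offline calls in total, and otherwise use polynomially many loss evaluations, random draws, and arithmetic operations. None of $k$, $b$, $\delta$, and $\OPT_t$ is used.

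\begin{lemma}[Sampling accuracy]\label{lem:sample}
With probability at least $1-e^{-T}$, the following hold in all copies and rounds.
\begin{enumerate}
\item[(i)] $|\hat\gamma-\gamma_r(B_r)|\le1$.
\item[(ii)] Let $B$ be any set of at most $T$ points of the sources, and let $a\in\R$. If the distribution from which $\cP_r$ is drawn gives mass at least $\rho$ to $\{\theta:\ell(\theta,B)\le a\}$, then $\min_{\theta\in\cP_r}\ell(\theta,B)\le a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on the history before the relevant samples are drawn. By Hoeffding's inequality, (i) fails with probability at most $2\exp(-M/(32T^2))$. For (ii), it suffices to consider, for each $B$, the least $a$ satisfying the premise. The pool misses the corresponding set with probability at most $e^{-\rho M}$, and there are at most $(kT+1)^T\le(T+1)^{2T}$ sets $B$. Since $\rho M=\Omega(C_1T\log T)$, a union bound over sets, rounds, and copies proves the claim.
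\end{proof}

The analysis uses the following quantities, which the learner cannot observe. The \emph{composition} of a set $S$ of points is $m(S)=(|S\cap D_j|)_{j=1}^k$. For $w\in\R_{\ge0}^k$, let
\[
g(w)=\inf_{\theta\in\Theta}\sum_{j=1}^kw_j\frac{\ell(\theta,D_j)}{N_j}.
\]
This function is concave, positively homogeneous, and coordinatewise non-decreasing, and $0\le g(w)\le\|w\|_1$. Define
\[
\Lambda=g(m(X_T)),\qquad Z_r=m(\bS_r),\qquad \Gamma_r(B)=\E_\xi\bigl[g(Z_{r-1}+m(B))-g(Z_{r-1})\bigr].
\]

\begin{proposition}[Regret decomposition]\label{prop:decomp}
Let $B_1,\dots,B_n$ be the nonempty blocks of one copy at the end of the game. Let $\hat L_r$ be its mixture loss during block $r$, and let $L_r=\min_{\theta\in\cP_r}\ell(\theta,B_r)$. Then
\[
\sum_{r=1}^n\hat L_r-\OPT_T\le
\sum_{r=1}^n\underbrace{(\hat L_r-L_r)}_{\textup{aggregation error}}
+\sum_{r=1}^n\underbrace{(L_r-\Gamma_r(B_r))}_{\textup{block error}}
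+(\Lambda-\OPT_T).
\]
\end{proposition}
\begin{proof}
Averaging over $\xi_r$ gives $\E_\xi g(Z_r)-\E_\xi g(Z_{r-1})=\Gamma_r(B_r)/2$. By concavity and homogeneity,
\begin{equation}\label{eq:telescope}
\sum_{r=1}^n\Gamma_r(B_r)=2\,\E_\xi g(Z_n)\le2g\bigl(m(X_T)/2\bigr)=\Lambda,
\end{equation}
which is equivalent to the claim.
\end{proof}

The closing test keeps each block error of order $\tau$, provided that $\hat g_\eps(S)$ is close to $g(m(S))$. The main task is therefore to show that a small threshold produces few blocks.

\section{Small-loss regret bound via random subset sums}

\subsection{Bounding the number of exceptional blocks}
The first lemma concerns integer vectors only. Set
\[
R=\lfloor8Gk\log(T+1)\rfloor+1=O(k\log^2T).
\]

\begin{lemma}[Shifts of random subset sums]\label{lem:cover}
Let $\Delta_1,\dots,\Delta_n\in\Z_{\ge0}^k$ satisfy $\sum_r\|\Delta_r\|_1\le T$, and let $Z_r=\sum_{i\le r}\xi_i\Delta_i$. Call an index $r$ \emph{covered} if
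\begin{equation}\label{eq:covered}
\Pr\nolimits_\xi[Z_{r-1}+\Delta_r\in F]\le G\cdot\Pr\nolimits_\xi[Z_{r-1}\in F]+\frac1{2(T+1)}\qquad\text{for all }F\subseteq\Z^k .
\end{equation}
Then fewer than $R$ indices are not covered.
\end{lemma}
\begin{proof}
Start with $G$ empty bins, and let $Y_h$ denote the sum of $\xi_i\Delta_i$ over the indices currently in bin $h$. Process $r=1,\dots,n$ in order. If some bin satisfies $\TV(Y_h,Y_h+\Delta_r)>1/2$, put $r$ into the first such bin. Otherwise, leave $r$ unplaced. This assignment depends only on the laws of the sums, and so it is deterministic.

We first count the placed indices. Suppose that $r$ is put into bin $h$. Let $\mu$ and $\mu'$ be the laws of $Y_h$ and $Y_h+\Delta_r$ just before this step. The new law of $Y_h$ is $\bar\mu=(\mu+\mu')/2$. Since $\mu$ and $\mu'$ have the same Shannon entropy $\mathsf H$, Pinsker's inequality gives
\[
\mathsf H(\bar\mu)-\mathsf H(\mu)=\tfrac12\mathrm{KL}(\mu\|\bar\mu)+\tfrac12\mathrm{KL}(\mu'\|\bar\mu)\ge\tfrac12\TV(\mu,\mu')^2>\tfrac18 .
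\]
As $Y_h\in\{0,\dots,T\}^k$, its entropy never exceeds $k\log(T+1)$. Hence at most $8Gk\log(T+1)<R$ indices are placed.

We next show that an unplaced index $r$ is covered. Write $\Delta=\Delta_r$, and consider a bin $h$ whose sum has law $\mu$ when $r$ is processed. The measure $y\mapsto\min\{\mu(y),\mu(y+\Delta)\}$ has mass $1-\TV(Y_h,Y_h+\Delta)\ge1/2$. Scale it down to a measure $\nu$ of mass exactly $1/2$. Then
\[
\mu(y)\ge\tfrac12\nu(y)+\tfrac12\nu(y-\Delta)\qquad\text{for all }y .
\]
Consequently, $Y_h$ has the law of $Y_h'+I_h\zeta_h\Delta$, where $I_h$ and $\zeta_h$ are fair coins and $\zeta_h$ is independent of $(Y'_h,I_h)$. Indeed, draw $Y'_h$ from $2\nu$ if $I_h=1$, and from twice the difference of the two sides above if $I_h=0$.

The bins and the unplaced terms use disjoint sets of the coins $\xi_i$, so we may use this representation independently in all bins. Condition on everything except the $\zeta_h$, and put $N=\sum_hI_h\le G$. Then $Z_{r-1}$ is a fixed vector plus $K\Delta$, where $K\sim\mathrm{Bin}(N,1/2)$. For $0\le i\le N$, we have $\Pr[K+1=i]\le G\Pr[K=i]$, because $\binom N{i-1}\le N\binom Ni$. The remaining value $N+1$ of $K+1$ has probability $2^{-N}$. Removing the conditioning yields
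\[
\Pr[Z_{r-1}+\Delta\in F]\le G\Pr[Z_{r-1}\in F]+\E[2^{-N}].
\]
Finally, $\E[2^{-N}]=(3/4)^G\le e^{-G/4}\le1/(2(T+1))$.
\end{proof}

\subsection{Bounding the block errors}
The next lemma is the only place where average sensitivity and the random shuffles are used. It controls a thinned call in terms of the composition of its input. By an \emph{interval}, we mean the set of points revealed in a possibly empty range of consecutive rounds. For $\delta\in(0,1)$, put
\begin{equation}\label{eq:u}
u=k(k+b)\log^3T+\log(1/\delta).
\end{equation}

\begin{lemma}[Generalization of thinned calls]\label{lem:gen}
There is a constant $C_2$, depending only on $c_0$, such that the following holds with probability at least $1-\delta/4$ over $\pi$. Take any $\eps$ in \eqref{eq:grid} and any sequence that the adversary can produce from $\pi$. Let $S$ be any union of at most $R$ intervals, and put $w=m(S)$. Let $B$ be any interval disjoint from $S$ with $m(B)\le w$ coordinatewise. Then
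\begin{align}
\ell(\cB_\eps(S),B)+g(w-m(B))&\le\hat g_\eps(S)+C_2\bigl(\varphi(\eps)+\sqrt{u\,g(w)}+u\bigr),\label{eq:gen1}\\
\hat g_\eps(S)&\le(1+\eps)g(w)+C_2\bigl(\sqrt{u\,g(w)}+u\bigr).\label{eq:gen2}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:gen}. Because the lemma covers all sequences at once, the adaptivity of the adversary plays no role in the following deterministic argument.

\begin{lemma}[Few blocks with small errors]\label{lem:blocks}
Suppose that the events of Lemmas~\ref{lem:sample} and~\ref{lem:gen} occur. Consider a copy $(\eps,\tau)$ with $\tau\ge4\alpha+3$, where
\[
\alpha=\eps\Lambda+C_2\bigl(\varphi(\eps)+\sqrt{u\Lambda}+u\bigr).
\]
This copy has at most $R$ nonempty blocks, and $L_r\le\Gamma_r(B_r)+2\tau$ for each of them.
\end{lemma}
\begin{proof}
Every $S\subseteq X_T$ satisfies $g(m(S))\le\Lambda$. Thus, for $S$ and $B$ as in Lemma~\ref{lem:gen},
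\begin{align}
|\hat g_\eps(S)-g(m(S))|&\le\alpha,\label{eq:close}\\
\ell(\cB_\eps(S),B)&\le g(m(S))-g(m(S)-m(B))+2\alpha,\label{eq:test}
\end{align}
where \eqref{eq:close} uses \eqref{eq:gen1} with the empty interval. By \eqref{eq:close} and Lemma~\ref{lem:sample}(i), in every round of a block $r\le R$ whose current content is $B$, we have
\begin{equation}\label{eq:estimate}
|\hat\gamma-\Gamma_r(B)|\le2\alpha+1 .
\end{equation}

Suppose that there are more than $R$ nonempty blocks, so that the first $R$ are all closed. Apply Lemma~\ref{lem:cover} with $\Delta_i=m(B_i)$ to find a covered index $r\le R$, and define
\[
F=\{w\in\Z^k: w\ge\Delta_r,\ g(w)-g(w-\Delta_r)\le\Gamma_r(B_r)+1\}.
\]
By Markov's inequality, any random variable $V\in[0,T]$ satisfies
\begin{equation}\label{eq:markov}
\Pr[V\le\E V+1]\ge1/(T+1).
\end{equation}
Taking $V=g(Z_{r-1}+\Delta_r)-g(Z_{r-1})$ gives $\Pr_\xi[Z_{r-1}+\Delta_r\in F]\ge1/(T+1)$. Then \eqref{eq:covered} implies
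\[
\Pr\nolimits_\xi[m(\bS_{r-1})\in F]\ge\frac1{2G(T+1)} .
\]
For every value $S$ of $\bS_{r-1}$ with $m(S)\in F$, inequality \eqref{eq:test} gives $\ell(\cB_\eps(S),B_r)\le\Gamma_r(B_r)+2\alpha+1$. Now apply \eqref{eq:markov} to $\ell(\theta,B_r)$ with $\theta\sim\cB_\eps(S)$. It follows that the distribution from which $\cP_r$ was drawn gives mass at least $\rho$ to decisions with $\ell(\theta,B_r)\le\Gamma_r(B_r)+2\alpha+2$. By Lemma~\ref{lem:sample}(ii) and \eqref{eq:estimate}, in the last round of block $r$,
\[
L_r\le\Gamma_r(B_r)+2\alpha+2\le\hat\gamma+4\alpha+3\le\hat\gamma+\tau .
\]
This contradicts the fact that block $r$ was closed. Hence there are at most $R$ nonempty blocks.

For the second claim, let $B_r^-$ be $B_r$ without its last point. If $B_r^-$ is empty, then $L_r\le1$. Otherwise, the block was not closed when its content was $B_r^-$. By \eqref{eq:estimate} and the monotonicity of $g$,
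\[
L_r\le1+\min_{\theta\in\cP_r}\ell(\theta,B_r^-)\le\Gamma_r(B_r^-)+2\alpha+2+\tau\le\Gamma_r(B_r)+2\tau .\qedhere
\]
\end{proof}

\subsection{Small-loss regret bound}
\begin{theorem}[Small-loss regret under interleaving]\label{thm:main}
Suppose that Assumption~\ref{ass:main} holds. For all $k$, $b$, and $\delta\in(0,1)$, and every adversary in the $(k,b)$-interleaved model, the master learner satisfies
\[
\Reg_T=O\Bigl(k\log^2T\,\bigl(\varphi^\star(\OPT_T)+\sqrt{u\,\OPT_T}+u\bigr)\Bigr)
\]
with probability at least $1-\delta$, where $u=k(k+b)\log^3T+\log(1/\delta)$. If a fallback learner is supplied, this bound still holds, and the expected loss of the master exceeds that of the fallback on the same sequence by at most $3$.
\end{theorem}
\begin{proof}
If $\delta<2e^{-T}$, then $u\ge T$ and the regret bound is trivial. Assume otherwise, and work on the events of Lemmas~\ref{lem:sample} and~\ref{lem:gen}, which together fail with probability at most $3\delta/4$. They hold for all copies, so we may select a copy in hindsight. Write
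\[
L=\OPT_T,\qquad\beta=\varphi^\star(L)+\sqrt{uL}+u .
\]
Choose $i$ with $L+1\le2^i<2(L+1)$, and let $\eps=\eps_{\min}(2^i)$. By the definition of $\varphi^\star$,
\[
\eps L+\varphi(\eps)\le\varphi^\star(2^i)\le2\varphi^\star(L)+2\le2\beta .
\]
Apply \eqref{eq:gen1} with $S=X_T$ and $B=\emptyset$, and then \eqref{eq:ghat}. This gives $\Lambda\le L+O(\beta)+C_2\sqrt{u\Lambda}$, and hence $\sqrt\Lambda\le C_2\sqrt u+\sqrt{L+O(\beta)}$. Since $u\le\beta$ and $\sqrt{uL}\le\beta$, we obtain
\[
\sqrt{u\Lambda}=O(\beta),\qquad\Lambda\le L+O(\beta),\qquad\alpha=O(\beta).
\]

If $4\alpha+3>T$, then $\Reg_T\le T=O(\beta)$. Otherwise, the grid contains a threshold $\tau\in[4\alpha+3,8\alpha+6]$. By Lemma~\ref{lem:blocks}, the copy $(\eps,\tau)$ has at most $R$ blocks, whose errors sum to $O(R\beta)$. By \eqref{eq:telescope}, also $\sum_rL_r\le L+O(R\beta)$. Lemma~\ref{lem:prod} and the Cauchy--Schwarz inequality bound the total aggregation error by
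\[
O\Bigl(\sqrt{R\,(L+R\beta)\log T}+R\log T\Bigr)=O(R\beta),
\]
where we used $\log T\le u$. By Proposition~\ref{prop:decomp}, this copy has mixture loss at most $L+O(R\beta)$. A second application of Lemma~\ref{lem:prod} shows that the master's mixture loss $\hat L=\sum_t\ell(\mu_t,x_t)$ is also at most $L+O(R\beta)$.

It remains to account for the draws $\theta_t\sim\mu_t$. For $\eta\in(0,1/2]$ and $y\in[0,1]$, we have $e^{\eta y}\le1+(\eta+\eta^2)y$. Since $x_t$ is chosen before $\theta_t$ is drawn,
\[
\E\exp\Bigl(\eta\sum_t\ell(\theta_t,x_t)-(\eta+\eta^2)\hat L\Bigr)\le1 .
\]
Thus, with probability at least $1-\delta/4$, we have $\sum_t\ell(\theta_t,x_t)\le(1+\eta)\hat L+O(u/\eta)$ simultaneously for $\eta=2^{-1},\dots,2^{-\lceil\log_2T\rceil}$. The best of these values adds $O((u\hat L)^{1/2}+u)=O(R\beta)$ to $\hat L$. As $R=O(k\log^2T)$, the regret bound follows.

The master's expected loss equals $\E\hat L$, so the last claim follows from Lemma~\ref{lem:prod}.
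\end{proof}

\begin{corollary}\label{cor:power}
Let $\varphi(\eps)=\kappa\eps^{-q}\log(e+\kappa'/\eps)$, where $q\ge1$ is a constant, $\kappa\ge1$, and $\kappa'\ge0$. With probability at least $1-1/T$,
\[
\Reg_T=\tilde O\Bigl(k\bigl(\kappa+\kappa^{\frac1{q+1}}\OPT_T^{\frac q{q+1}}\bigr)+k^{3/2}\sqrt{(k+b)\OPT_T}+k^2(k+b)\Bigr).
\]
The first term dominates whenever $k(k+b)\le\kappa^{2/(q+1)}(\kappa+\OPT_T)^{(q-1)/(q+1)}$.
\end{corollary}
\begin{proof}
Put $\bar L=\kappa+\OPT_T$ and $\Phi=\kappa^{1/(q+1)}\bar L^{q/(q+1)}\le\bar L$. The choice $\eps=(\kappa/\bar L)^{1/(q+1)}$ shows that $\varphi^\star(\OPT_T)=\tilde O(\Phi)$, which gives the bound. The stated condition reads $k(k+b)\le\Phi^2/\bar L$. It implies that both $\sqrt{k(k+b)\OPT_T}$ and $k(k+b)$ are at most $\Phi$.
\end{proof}

\textbf{Recovering the random-order bound.}
For $(k,b)=(1,0)$, Corollary~\ref{cor:power} gives the rate of \citet[Corollary~4.7]{SY26} for $q\ge1$, now with high probability and without $C_{\rm pc}$. If their additional hypotheses hold, we can use their learner as the fallback. The master then satisfies \eqref{eq:sy} under random order for every $\varphi$, since the extra $3$ is absorbed into the $O(1)$ term, and it keeps the guarantee of Theorem~\ref{thm:main} for all $k$ and $b$.

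\section{Applications}
\citet{SY26} verify Assumption~\ref{ass:main} for several offline algorithms, and these can be used here unchanged. We record the consequences for their two non-convex problems, with losses scaled to $[0,1]$.

\textbf{Online clustering.}
Consider clustering with a fixed number of centers, where the loss is the $z$-th power of the Euclidean distance to the nearest center, for fixed $z\ge1$. Their coreset algorithm has $q=5z+16$ and constant $\kappa$. For polylogarithmic $k$ and $b$, Corollary~\ref{cor:power} gives regret $\tilde O(1+\OPT_T^{(5z+16)/(5z+17)})$. Their learner needs both a solver for the coreset instance and the exact optimum of each full prefix. Ours needs only the former.

\textbf{Online low-rank approximation.}
For target rank $p$, their ridge-leverage sampling algorithm runs in polynomial time and has $q=3$ and $\kappa=O(p)$. We obtain a polynomial-time learner with regret $\tilde O(k(p+p^{1/4}\OPT_T^{3/4}))$, independent of the ambient dimension, whenever $k(k+b)\le\sqrt{p(p+\OPT_T)}$. In particular, for one source, their rate tolerates this many displaced points.

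\section{Lower bounds}
We first show that a different transformation was necessary. Recall that the learner of \citet{SY26} draws $\theta_{t+1}\sim\cA_{\eps_t}(\{x_1,\dots,x_t\})$, where $\eps_t=\eps_{\min}(\OPT_t+\lambda)$ and $\OPT_t$ is the optimum of this prefix.

\begin{proposition}[Rerunning on the prefix fails]\label{prop:failure}
Let $T=h^2$ for an even integer $h\ge256$. There are a problem and an offline family that satisfy both assumptions of \citet{SY26} with $C_{\rm pc}=0$, and a fixed sequence in the $(2,0)$-interleaved model, such that $\varphi^\star(\OPT_T)=132\sqrt T$ and their learner has expected regret at least $T/8$.
\end{proposition}

On this instance, Theorem~\ref{thm:main} gives regret $\tilde O(\sqrt T)$ from the same offline family. The next result applies to all learners, regardless of their running time.

\begin{proposition}[Dependence on $k$ and $b$]\label{prop:lower}
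Let $k,d\ge1$ and $n\ge\max\{kd,3\}$ be integers, and let $T=kdn$. There is a problem satisfying Assumption~\ref{ass:main} with $c_0=0$ and $\varphi^\star(0)=2dH_T$ such that, for every learner, the following hold.
\begin{enumerate}
\item[(i)] Some $(k,0)$-interleaved instance has $\OPT_T=0$ and $\E[\Reg_T]\ge k\,\varphi^\star(0)/8$.
\item[(ii)] For each $b\le T$, some $(1,b)$-interleaved instance has $\OPT_T=0$ and $\E[\Reg_T]\ge b/2$.
\end{enumerate}
\end{proposition}

For $d\ge k^2$, part (i) matches Theorem~\ref{thm:main} up to logarithmic factors. So does part (ii) for $k=d=1$ and $b\ge1$. Taking $b=T$ shows that average sensitivity alone gives no sublinear regret in adversarial order. The proofs are in Appendices~\ref{app:failure} and~\ref{app:lower}.

\section{Conclusion and limitations}
Approximation and average sensitivity suffice for a high-probability small-loss bound, even when an adversary who knows the future merges several hidden random-order sources. The transformation makes polynomially many black-box calls and adapts to the amount of disorder.

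Several questions remain. For a single undisturbed source, we weaken the hypotheses of \eqref{eq:sy} and obtain a tail bound, but we do not improve its rate. Our matching lower bounds have $\OPT_T=0$. When $\OPT_T$ is large, the leading term might be reducible to $k\,\varphi^\star(\OPT_T/k)$, and we do not claim that the other two terms are optimal in $k$. Finally, our learner makes $\tilde O(T^4)$ offline calls, compared with $T$ calls for \citet{SY26}, and we give no bound on how often it changes its decision.

\appendix

\section{Proof of Lemma~\ref{lem:prod}}\label{app:prod}
Create one clone of each expert for each rate $\eta\in\{2^{-1},\dots,2^{-\lceil\log_2T\rceil}\}$, and divide initial weight $1/T$ equally among these clones. Add one more clone of the fallback, with rate $1/T$ and initial weight $1-1/T$.

Let clone $c$ have rate $\eta_c$, current weight $w_{t,c}$, and loss $\ell_{t,c}$. In round $t$, choose $c$ with probability proportional to $\eta_cw_{t,c}$, and let $\hat\ell_t$ be the mixture loss. Put $r_{t,c}=\hat\ell_t-\ell_{t,c}$ and update $w_{t+1,c}=w_{t,c}(1+\eta_cr_{t,c})$. Since $\sum_c\eta_cw_{t,c}r_{t,c}=0$, the total weight remains one. Using $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, we get
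\[
\hat L-L_c\le\frac{\log(1/w_{1,c})}{\eta_c}+\eta_c\sum_tr_{t,c}^2 .
\]
For the extra clone, the right-hand side is at most $T\log\frac T{T-1}+1\le3$. For any other clone, $r_{t,c}^2\le|r_{t,c}|\le r_{t,c}+2\ell_{t,c}$ and $\eta_c\le1/2$ imply
\[
\hat L-L_c\le\frac{2\log(1/w_{1,c})}{\eta_c}+4\eta_cL_c .
\]
Here $\log(1/w_{1,c})=O(\log(nT))$. Choosing the rate within a factor two of $\min\{1/2,\sqrt{\log(nT)/L_c}\}$ proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:gen}}\label{app:gen}
We use the following standard fact \citep[Chapter~VI]{Bre81}. Consider a finite-state Markov jump process with bounded, time-dependent rates on a compact time interval. Give each possible jump a mark $y\in[0,1]$ that is a measurable function of the time and the two states, and let $J$ be the sum of the marks of the jumps that occur. Then, for every $\lambda\in\R$,
\[
\E\exp\Bigl(\lambda J-\int\sum\text{rate}\cdot(e^{\lambda y}-1)\,ds\Bigr)\le1,
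\]
where the sum is over the jumps possible from the current state. Let $\bar J=\int\sum\text{rate}\cdot y\,ds$ be the compensator of $J$. For $\eta\in(0,1/2]$, we have $e^{\pm\eta y}-1\le(\pm\eta+\eta^2)y$. By Markov's inequality, each of
\begin{equation}\label{eq:jump}
(1-\eta)\bar J\le J+z/\eta,\qquad J\le(1+\eta)\bar J+z/\eta
\end{equation}
fails with probability at most $e^{-z}$.

Fix $\eps$ in the grid, and omit it from $\cA_\eps$, $\cB_\eps$, $\hat g_\eps$, and $\varphi(\eps)$. Extend $\cA$ arbitrarily to inputs with more than $T$ points. Fix $z\ge1$ and two disjoint sets of slots $P$ and $Q$. Let $w$ and $\Delta$ count their slots in each source, and suppose that $|P|\le T$ and $\Delta\le w$. Set $\eta=\min\{1/2,\sqrt{z/g(w)}\}$, so that
\begin{equation}\label{eq:eta}
\eta g(w)+z/\eta=O\bigl(\sqrt{z\,g(w)}+z\bigr).
\end{equation}
We first analyze the pair $(\pi(P),\pi(Q))$, and then take a union bound.

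\textbf{Independent sampling.}
For $x\in D_j$, put $p_x=w_j/N_j$, $q_x=\Delta_j/N_j$, and $d_x=p_x-q_x\in[0,1]$. Disjointness gives $p_x+q_x\le1$. Points with $p_x=0$ play no role and are ignored. Draw independent uniform variables $U_x\in[0,1]$, and define
\[
S_s=\{x:U_x\le sp_x\}\quad(0\le s\le1),\qquad S=S_1,\qquad B=\{x:p_x<U_x\le p_x+q_x\}.
\]
Given $(S,B)$, the set $S_s$ keeps each point of $S$ independently with probability $s$.

Let $\mathcal C$ be the event that $m(S)=w$ and $m(B)=\Delta$. Given $\mathcal C$, the pair $(S,B)$ has the law of $(\pi(P),\pi(Q))$. In source $j$, the numbers of points in $S$, in $B$, and in neither form a multinomial vector with an integer mean. That mean is a most likely value \citep[proof of Theorem~11.1.3]{CT06}, and there are at most $(T+1)^2$ possible values. Therefore,
\begin{equation}\label{eq:type}
\Pr[\mathcal C]\ge(T+1)^{-2k}.
\end{equation}

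\textbf{Forward and reverse compensators.}
For now, we do not condition on $\mathcal C$. All integrals below are over $s\in[1/4,1/2]$. Let
\[
a_x(s)=\ell(\cA(S_s\setminus x),x)\in[0,1],
\]
where $S_s\setminus x=S_s$ if $x\notin S_s$. Fix $\theta^\circ$ with $\sum_xp_x\ell(\theta^\circ,x)\le g(w)+1$, and define
\begin{align*}
V&=\int\ell(\cA(S_s),B)\,ds,& V'&=\int\sum_{x\notin S_s}\frac{q_x}{1-sp_x}a_x(s)\,ds,\\
K_{\rm out}&=\int\sum_{x\notin S_s}d_xa_x(s)\,ds,& K_{\rm in}&=\int\sum_{x\in S_s}d_xa_x(s)\,ds,\\
W&=\int\frac1s\sum_{x\in S_s}a_x(s)\,ds,& W^\circ&=\int\frac1s\ell(\theta^\circ,S_s)\,ds .
\end{align*}
When $x$ enters $S_s$ at a time $s\in[1/4,1/2]$, give this jump the mark $(1-sd_x)a_x(s)$. Let $J$ be the sum of the marks.

In forward time, $(S_s)$ is a Markov process in which $x\notin S_s$ enters at rate $p_x/(1-sp_x)$. Since
\[
\frac{p_x(1-sd_x)}{1-sp_x}=\frac{q_x}{1-sp_x}+d_x,
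\]
the forward compensator of $J$ is $V'+K_{\rm out}$. In reverse time, $(S_s)$ is a Markov process in which $x\in S_s$ leaves at rate $1/s$. The marks are still functions of the time and the two states, and the reverse compensator of the same variable $J$ is $W-K_{\rm in}\ge0$. By \eqref{eq:jump}, each of the following fails with probability at most $e^{-z}$:
\begin{align}
(1-\eta)(V'+K_{\rm out})&\le J+z/\eta,\label{eq:e1}\\
J&\le(1+\eta)(W-K_{\rm in})+z/\eta.\label{eq:e2}
\end{align}
The same is true of each of
\begin{align}
V&\le(1+\eta)V'+z/\eta,\label{eq:e3}\\
W^\circ&\le(1+\eta)(g(w)+1)/4+z/\eta.\label{eq:e4}
\end{align}
To see \eqref{eq:e3}, fix $s$ and condition on $S_s$. Each $x\notin S_s$ then belongs to $B$ independently with probability $q_x/(1-sp_x)$. Hence the integrands $v(s)$ and $v'(s)$ of $V$ and $V'$ satisfy $\E\exp(\eta v(s)-(\eta+\eta^2)v'(s))\le1$. Jensen's inequality for the average over $s$ gives $\E\exp(4\eta V-4(\eta+\eta^2)V')\le1$, and Markov's inequality applies. For \eqref{eq:e4}, note that $W^\circ$ is a sum over $x$ of independent variables in $[0,\log2]$, with total mean $\sum_xp_x\ell(\theta^\circ,x)/4$. The same exponential moment bound applies to this sum.

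Let $\mathcal F$ be the event that one of \eqref{eq:e1}--\eqref{eq:e4} fails, so that $\Pr[\mathcal F]\le4e^{-z}$. Outside $\mathcal F$, combining \eqref{eq:e1}--\eqref{eq:e3} with $(1+\eta)^2/(1-\eta)\le1+7\eta$ yields
\begin{equation}\label{eq:combined}
V+K_{\rm out}+K_{\rm in}\le(1+7\eta)W+7z/\eta .
\end{equation}

\textbf{Using the offline guarantees.}
Suppose that $|S|\le T$, so that Assumption~\ref{ass:main} applies to every $S_s$. For $x\notin S_s$, we have $a_x(s)=\ell(\cA(S_s),x)$. For the other points, the sensitivity bound gives
\[
\sum_{x\in S_s}\bigl|a_x(s)-\ell(\cA(S_s),x)\bigr|\le\varphi/2 .
\]
Moreover, $\sum_xd_x\ell(\mu,x)\ge g(w-\Delta)$ for every distribution $\mu$. With $Y=4\int s^{-1}\ell(\cA(S_s),S_s)\,ds$, we thus have
\[
4(K_{\rm out}+K_{\rm in})\ge g(w-\Delta)-\varphi/2,\qquad 4W\le Y+2\varphi .
\]
The approximation guarantee gives $Y\le4(1+\eps)W^\circ+4c_0$. Substituting into \eqref{eq:combined} and \eqref{eq:e4}, we find that, outside $\mathcal F$,
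\begin{align}
4V+g(w-\Delta)&\le(1+7\eta)Y+O(\varphi+z/\eta),\label{eq:A}\\
Y&\le(1+\eps)(1+\eta)g(w)+O(z/\eta).\label{eq:B}
\end{align}

\textbf{Returning to fixed slots.}
Call a value of $(S,B)$ \emph{bad} if $\Pr[\mathcal F\mid S,B]>1/T$. By Markov's inequality, $(S,B)$ is bad with probability at most $4Te^{-z}$. By \eqref{eq:type}, $(\pi(P),\pi(Q))$ is therefore bad with probability at most
\begin{equation}\label{eq:bad}
4T(T+1)^{2k}e^{-z}.
\end{equation}
Take a pair $(S,B)$ with compositions $(w,\Delta)$ that is not bad. By the definition of a thinned call,
\[
\E[4V\mid S,B]=\ell(\cB(S),B),\qquad\E[Y\mid S,B]=\hat g(S).
\]
The left-hand sides of \eqref{eq:A} and \eqref{eq:B} are at most $4T$, and their right-hand sides are non-negative. Taking conditional expectations thus preserves both inequalities up to an additive $4$. By \eqref{eq:eta}, the second becomes
\[
\hat g(S)\le(1+\eps)g(w)+O\bigl(\sqrt{z\,g(w)}+z\bigr).
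\]
In particular, $\eta\hat g(S)=O(\sqrt{z\,g(w)}+z)$, and the first becomes
\[
\ell(\cB(S),B)+g(w-\Delta)\le\hat g(S)+O\bigl(\varphi+\sqrt{z\,g(w)}+z\bigr).
\]

\textbf{Union bound.}
There are at most $(T+1)^k$ fronts and at most $kT$ slots. Hence there are at most $(T+1)^k(kT+1)^b\le(T+1)^{k+2b}$ admissible sets. In any sequence that the adversary can produce, the slots of an interval form the difference of two admissible sets. The pairs in the lemma therefore come from a family of at most $(T+1)^{4R(k+2b)}$ pairs $(P,Q)$, and this family does not depend on $\pi$. There are $O(\log T)$ values of $\eps$. By \eqref{eq:bad}, the total failure probability is at most $\delta/4$ for some
\[
z=O\bigl(R(k+b)\log T+\log(1/\delta)\bigr)=O(u).
\]
This proves \eqref{eq:gen1} and \eqref{eq:gen2}.\qed

\section{Proof of Proposition~\ref{prop:failure}}\label{app:failure}
Let $\Theta=\mathcal X=\{1,2\}$ and $\ell(\theta,x)=\mathbf 1\{\theta=x\}$. For a multiset $Y$ of size $t$ with $n_1$ ones and $n_2$ twos, put $a(Y)=(n_2-n_1)/t$, and let $a(\emptyset)=0$. Set $\eps_0=256/h$. For $\eps<\eps_0$, let $\cA_\eps$ be an exact solver and $\varphi(\eps)=\infty$. For $\eps\ge\eps_0$, let $\varphi(\eps)=4h$, and let $\cA_\eps(Y)$ output $1$ with probability
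\[
\frac12+\frac h{64}a(Y)+\frac12\sin\frac{\pi t}h,
\]
clipped to $[0,1]$. (In this appendix, $\pi$ is the usual constant.)

If $|a(Y)|\ge64/h$, the output is optimal. Otherwise, either decision is within a factor $(1+64/h)/(1-64/h)\le1+\eps_0$ of optimal. Deleting a point changes $a(Y)$ by at most $2/t$ and the sine by at most $\pi/h$. The total variation distances therefore sum to at most $h/32+\pi t/(2h)\le2h$. Thus Assumption~\ref{ass:main} holds with $c_0=0$.

We have $\eps_{\min}(L)=\eps_0$ for all $L>0$. The accuracy parameter never changes, so the parameter-change assumption of \citet{SY26} holds with $C_{\rm pc}=0$.

Take one source of $T/2$ ones and one source of $T/2$ twos, and alternate between $h$ ones and $h$ twos, starting with ones. Then $\OPT_T=T/2$ and $\varphi^\star(\OPT_T)=128h+4h$. The prefix $Y$ of length $t\ge1$ has $|a(Y)|\le h/t$. Also, $\sin(\pi t/h)$ is non-negative when $x_{t+1}=1$ and non-positive when $x_{t+1}=2$. Hence
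\[
\E\,\ell(\theta_{t+1},x_{t+1})\ge\frac12+\frac12\Bigl|\sin\frac{\pi t}h\Bigr|-\min\Bigl\{1,\frac T{64t}\Bigr\},
\]
which is also true for $t=0$ if the minimum is read as $1$. Since $\sum_{t=0}^{T-1}|\sin(\pi t/h)|\ge\sum_{t=0}^{T-1}\sin^2(\pi t/h)=T/2$, the expected regret is at least
\[
\frac T4-1-\int_0^T\min\Bigl\{1,\frac T{64t}\Bigr\}\,dt=\frac T4-1-\frac{1+\log64}{64}\,T\ge\frac T8 .
\]
This proves the proposition.\qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
The instance is similar in spirit to the Littlestone forests of \citet{WGS23}. Here we must also supply a stable offline algorithm for all inputs.

\textbf{Problem setup.}
A point is a pair $(i,y)$, where $i\in\{1,\dots,d\}$ and $y$ is a nonempty binary string of length at most $T$. A decision is a tuple $\theta=(\theta^1,\dots,\theta^d)$ of binary strings of length $T$. The loss on $(i,y)$ is zero if $y$ is a prefix of $\theta^i$, and one otherwise.

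\textbf{Offline algorithm.}
For $\eps<1$, use an exact solver and set $\varphi(\eps)=\infty$. The algorithm $\cA_1$ treats each coordinate $i$ separately. It starts from the empty string and scans the points of that coordinate in uniformly random order. Whenever a point properly extends the current string, the algorithm adopts it as the current string; call such a point a \emph{record}. Finally, it pads the string with zeros.

The approximation bound follows the argument of \citet{Vel24}. Join two points of the coordinate by an edge if neither is a prefix of the other. The scan builds a greedy independent set in this graph: it repeatedly accepts a uniformly random live point and rejects its live neighbors, where \emph{live} means neither accepted nor rejected. All accepted points are prefixes of the output. The set $C$ of points on which an optimal decision errs is a vertex cover. If $N$ live points span $e$ edges, the next step rejects $2e/N$ points in expectation, and at least $e/N$ points of $C$ in expectation. Summing over the steps, the expected number of rejected points is at most $2|C|$. Hence $\cA_1$ is a $2$-approximation.

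For the sensitivity, couple the scans of $Y$ and $Y\setminus x$ by deleting $x$ from the random order. The outputs agree unless $x$ is a record. We claim that, if $N$ points properly extend the current string, the expected number of further records is at most $H_N$, where $H_0=0$. None of these $N$ points has been scanned, so the next record is uniform among them. When they are sorted by decreasing length, the $j$-th has at most $j-1$ proper extensions. By induction, the expectation is at most $1+N^{-1}\sum_{j=1}^NH_{j-1}=H_N$. The total variation distances thus sum to at most $dH_T$, and Assumption~\ref{ass:main} holds with $\varphi(1)=\varphi^\star(0)=2dH_T$.

\textbf{Regret lower bound.}
Draw $\theta_*\in\Theta$ uniformly at random. For (i), let source $j$ contain, for each coordinate $i$, the prefixes of $\theta_*^i$ of lengths $(j-1)n+1,\dots,jn$. Present the shuffled sources one after another. Then $\OPT_T=0$.

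Condition on the sequence of coordinates and lengths, which is independent of $\theta_*$. If a point is longer than all earlier points of its coordinate, its last bit is uniform and independent of the learner's decision. The expected loss in that round is at least $1/2$. Each pair of a source and a coordinate contributes $H_n$ such points in expectation. Since $T\le n^2$, we have $H_T\le2H_n$, and the expected regret is at least
\[
kdH_n/2\ge kdH_T/4=k\,\varphi^\star(0)/8 .
\]

For (ii), let the single source consist of the $T$ nonempty prefixes of $\theta_*^1$. Present the $b$ shortest first, in increasing order of length, and then the others in their shuffled order. At all times, the used slots differ from a front only at the slots of these $b$ points. Again $\OPT_T=0$, and each of the first $b$ rounds has expected loss at least $1/2$.

In both cases, some fixed value of $\theta_*$ attains at least the average.\qed

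\end{document}
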